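# The Broximal Point Method in the Worst Case: Exact Rates and the Role of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ball-Proximal Point Method (BPM) repeatedly minimizes a convex function over a ball around the current iterate. With radius $t$ and initial distance $\rho t$ to the solution set, it stops within $\lceil\rho^2\rceil$ steps. This bound is known to be asymptotically sharp in unrestricted dimension and to improve to $O_d(\rho)$ in fixed dimension $d$.

We determine when the quadratic exponent is the right one. With $M=1+d/\ln\rho$, the worst-case number of steps lies between $\lfloor\rho^{2-C/\sqrt M}\rfloor$ and $C(\ln\rho)^2\rho^{2-c/M}$. It is therefore $\rho^{2-o(1)}$ **if and only if** $d/\ln\rho\to\infty$. We also find the **exact** dimension-free worst-case objective gap for every sequence of radii.

## 1 Introduction

BPM reaches an exact minimizer without smoothness or strong convexity. We study how long this can take.

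### 1.1 The problem and the method

Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, with minimum $f_\star$ and a nonempty set of minimizers $\mathcal X_f$. Let $x_0\in\operatorname{dom}f$ satisfy $\operatorname{dist}(x_0,\mathcal X_f)\le D$. Given positive radii, indexed from 1, the method iterates

$$x_k\in\operatorname{brox}^{t_k}_f(x_{k-1}):=\operatorname*{arg\,min}_{\|z-x_{k-1}\|\le t_k}f(z).\tag{BPM}$$

Write $\Delta_k=f(x_k)-f_\star$, and call step $k$ *nonterminal* if $\Delta_k>0$. Let $\mathsf N(d,\rho)$ be the largest number of steps needed to reach $\mathcal X_f$, over all instances in $\mathbb R^d$ run with constant radius $D/\rho$.

Throughout, $M=1+d/\ln\rho$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.2 Known guarantees

The main theorem of Gruntkowska, Li, Rane and Richtárik [1, Theorem 8.1] gives linear convergence, and termination once $\sum t_k^2\ge D^2$.

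The closest subsequent work is by Richtárik and Li [2]. They sharpen the objective bound (Theorem 3.4), prove a linear step count in fixed dimension (Theorem 4.5), and show that the quadratic count is asymptotically attained as the dimension grows (Theorem 4.11).

| | Upper bound on $\mathsf N$ | Lower bound on $\mathsf N$ | Bound on $\Delta_K/\Delta_0$ |
|---|---|---|---|
| [1] | $\lceil\rho^2\rceil$ | none | $(1+1/\rho)^{-K}$ |
| [2] | $C_d(1+\rho)$ | quadratic, in growing dimension | $\big(\frac{\rho^2-K}{\rho^2+K}\big)^K$, with implicit refinements |
| Here | $C(\ln\rho)^2\rho^{2-c/M}$ | $\lfloor\rho^{2-C/\sqrt M}\rfloor$, for every $d$ | exact, for all radii |

### 1.3 Summary of contributions

1. **A subquadratic termination bound.** We save a power of $\rho$ whenever $d=O(\ln\rho)$, and obtain $o(\rho^2)$ up to dimension nearly $\ln^2\rho$. The bound extends to arbitrary radii.
2. **Hard instances in small dimension.** The count $(1-o(1))\rho^2$ occurs as soon as $d/\ln^3\rho\to\infty$. Together with the upper bound, the construction identifies the threshold for the exponent 2.
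3. **The exact objective rate.** For each schedule, we express the worst-case ratio $\Delta_K/\Delta_0$ through a convex program in $K$ scalars and exhibit a function attaining it. We obtain in closed form the best bound depending only on $\sum t_k/D$.

### 1.4 Comments on scope

All results concern exact steps on convex functions. The threshold for the exponent 2 is sharp, but we do not close the gap between $1/M$ and $1/\sqrt M$.

## 2 BPM and Self-Contracted Sequences

By [1, Theorems D.1 and D.2], a nonterminal step satisfies

$$u_k:=\frac{x_{k-1}-x_k}{t_k},\qquad \|u_k\|=1,\qquad a_ku_k\in\partial f(x_k)\ \text{ for some }a_k>0.\tag{1}$$

The subgradient inequality then gives

$$\|x_{k-1}-z\|^2\ge\|x_k-z\|^2+t_k^2\qquad\text{whenever }f(z)\le f(x_k).\tag{2}$$

Thus each step approaches every later iterate. Our upper bound uses only this geometry.

**Proposition 2.1.** *Let $\rho\ge3$. Suppose $y_0,\dots,y_N\in\mathbb R^d$ have norm at most $\rho$ and*

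$$\|y_k-y_i\|^2\ge\|y_j-y_i\|^2+(k-j)\qquad(i\le j\le k).\tag{3}$$

*Then $N\le C(\ln\rho)^2\rho^{2-c/M}$.*

The proof is in Appendix B.

## 3 BPM and Sine Sums

A *sine sum with $q$ terms* is a function $p(s)=\sum_{l=1}^q b_l\sin(\omega_ls)$ with $b_l>0$ and $\omega_l\in(0,\pi]$. A sine sum that stays nearly constant produces a slow run of BPM.

**Lemma 3.1.** *Let $\rho\ge3$. If a sine sum with $q$ terms satisfies*

$$0<p(\tfrac12)<p(i+\tfrac12)\le A\,p(\tfrac12)\qquad\text{for all integers }1\le i\le\rho^2,$$

*then $\mathsf N(d,\rho)\ge\lfloor\rho^2/A\rfloor$ for every $d\ge2q$.*

The proof is in Appendix C.

## 4 Convergence Theory: Number of Steps

**Theorem 4.1.** *Let $d\ge1$ and $\rho\ge3$.*

*(i) For any sequence of radii, at most $C(\ln\rho)^2\rho^{2-c/M}$ nonterminal steps have radius at least $D/\rho$.*

*(ii) For constant radius,*

$$\boxed{\ \big\lfloor\rho^{2-C/\sqrt M}\big\rfloor\ \le\ \mathsf N(d,\rho)\ \le\ C(\ln\rho)^2\rho^{2-c/M}.\ }$$

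*Proof.* Put $t=D/\rho$ and let $x_\star$ be the minimizer nearest to $x_0$. Let $k_1<\dots<k_N$ be nonterminal steps with radius at least $t$, and set $k_0=0$. By (2), the points $y_i=(x_{k_{N-i}}-x_\star)/t$ satisfy the hypotheses of Proposition 2.1. This proves (i) and the upper bound in (ii). The lower bound is proved in Appendix C. ∎

Combining the theorem with $\mathsf N\le\lceil\rho^2\rceil$ gives the following.

**Corollary 4.2.** *Let $\rho\to\infty$ and $d=d(\rho)$.*

*(i) $\mathsf N(d,\rho)=\rho^{2-o(1)}$ if and only if $d/\ln\rho\to\infty$.*

*(ii) $\mathsf N(d,\rho)=o(\rho^2)$ if $d=o(\ln^2\rho/\ln\ln\rho)$.*

*(iii) $\mathsf N(d,\rho)/\rho^2\to1$ if $d/\ln^3\rho\to\infty$.*

- **A better constant $C_d$ would not give the upper bound.** Taking $\rho=e^{cd}$ in our lower bound shows that any estimate $\mathsf N\le C_d(1+\rho)$ needs $C_d\ge e^{\Omega(d)}$. Such an estimate is weaker than $\rho^2$ once $d\ge C\ln\rho$.
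- **Where the dimension enters.** By (3), certain derivatives of squared distances are nonnegative. We sample many times along the trajectory and perturb them in a correlated way. If substantially more than $d$ samples see a bend, the perturbation lowers a weighted sum of these derivatives. The sum cannot become negative, so bends occur at few scales.

## 5 Convergence Theory: Objective Gap

Define

$$W=\max\left\{\prod_{k=1}^K\frac{s_k}{s_k+t_k}\ :\ \begin{array}{l}s_k>0,\quad s_k\le s_{k+1}+t_{k+1}\ \ (k<K),\\[2pt] s_K^2+\sum_{k=1}^K(t_k^2+2t_ks_k)\le D^2\end{array}\right\}.\tag{4}$$

The constraints are feasible exactly when $\sum t_k^2<D^2$. In that case the maximum is attained, since the feasible set is bounded and the product tends to zero when any $s_k$ does. Otherwise put $W=0$. The feasible set is convex and the objective is log-concave.

**Theorem 5.1.** *Every run of BPM satisfies $\Delta_K\le W\Delta_0$. If $\sum t_k^2<D^2$ and $d\ge K$, some polyhedral instance has $\Delta_K=W\Delta_0>0$.*

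**Corollary 5.2.** *With $\lambda=\sum_{k=1}^Kt_k/D$,*

$$\Delta_K\le\Delta_0\cdot\begin{cases}1-\lambda,&\lambda\le\frac12,\\ \frac12e^{1/2-2\lambda^2},&\lambda\ge\frac12.\end{cases}$$

*For no $\lambda$ does a smaller factor hold over all schedules and dimensions.*

Both proofs are in Appendix D. For constant radius, deleting $s_K^2$ and the ordering constraints from (4) gives exactly the explicit bound of [2] in the table. Hence $W$ is strictly smaller than that bound for every $1\le K<\rho^2$.

## 6 Related Ideas in the Literature

The iteration appears in Carmon et al. [3, Appendix A]. Finite length of self-contracted curves is due to Manselli and Pucci [4] and Daniilidis et al. [5], and was applied to BPM in [2]. The one-step inequalities behind Theorem 5.1 come from [1] and [2, Proposition 2.6 and Theorem 3.3]. Seeking an exact worst case follows the performance estimation approach [6].

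Our hard trajectories are helices in the sense of von Neumann and Schoenberg [7]. Sampling frequencies with density proportional to $1/\omega$ follows Bourgain's construction of small sine sums [8]. Durand-Cartagena and Lemenant [9] studied how to realize a prescribed curve by a convex function. The pair $\ln^2$, $\ln^3$ also appears in the bounds of [10] on the approximate rank of the triangular matrix.

Lemma A.2 combines the projection products of Kaczmarz's method with Krivine's sine transform [11].

# Appendix

## A Basic Facts

**Lemma A.1 (Sampling).** *Let $\theta$ be a positive measure of finite mass $m>0$, compactly supported in $(0,\pi]$. For any reals $s_1,s_2,\dots$ and any $q\ge1$, there are $\omega_1,\dots,\omega_q\in\operatorname{supp}\theta$ such that*

$$\Big|\frac mq\sum_l\sin(\omega_ls_j)-\int\sin(\omega s_j)\,d\theta\Big|\le m\sqrt{\frac{6\ln(j+1)}q}\qquad\text{for all }j.$$

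*Proof.* Sample independently from $\theta/m$. By Hoeffding's inequality, the failure probability is at most $\sum_{j\ge1}2(j+1)^{-3}<1$. ∎

**Lemma A.2 (Correlated signs).** *Let $v_1,\dots,v_P\in\mathbb R^d$ and $s>0$. There are mean-zero random signs $\alpha_a,\beta_a$ such that $\mathbb E\alpha_a\alpha_b=\mathbb E\beta_a\beta_b=\mathbb E\beta_a\alpha_b=0$ for $a<b$, and*

$$\sum_{a<b}\mathbb E[\alpha_a\beta_b]\langle v_a,v_b\rangle\ge\frac{s^2}2\Big(\#\{a:\|v_a\|\ge s\}-2d\Big).$$

*Their law depends measurably on the vectors.*

*Proof.* Give independent signs to the indices with $\|v_a\|<s$ and discard those indices. Put $z_a=v_a/\|v_a\|$ and $\Pi_a=I-z_az_a^\top$. Define

$$E_{ab}=z_b^\top\Pi_{b-1}\cdots\Pi_{a+1}z_a\quad(a<b),\qquad E_{ab}=0\quad(a\ge b).$$

Given scalars $\theta_a$, set $w_0=0$ and $w_b=\Pi_bw_{b-1}+\theta_bz_b$. Then $\langle z_b,w_{b-1}\rangle=\sum_aE_{ab}\theta_a$ and

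$$\|w_b\|^2=\|w_{b-1}\|^2-\langle z_b,w_{b-1}\rangle^2+\theta_b^2.$$

Summing over $b$ shows that $\|E\|_{\rm op}\le1$.

Let $Q_b=\Pi_b\cdots\Pi_1$ and $Q_0=I$. Telescoping gives $\sum_{a<b}\Pi_{b-1}\cdots\Pi_{a+1}z_az_a^\top=I-Q_{b-1}$ for each $b$. Also $z_b^\top Q_{b-1}z_b=\operatorname{tr}(Q_{b-1}-Q_b)$. Hence

$$\sum_{a<b}E_{ab}\langle z_a,z_b\rangle=P-\operatorname{tr}(I-Q_P)\ge P-2d.$$

The matrix $\eta_{ab}=s^2E_{ab}/(\|v_a\|\|v_b\|)$ is also a contraction. Put $\Sigma_{ab}=\sin(\pi\eta_{ab}/4)$. The operator norm is submultiplicative under entrywise products, so $\|\Sigma\|_{\rm op}\le\sinh(\pi/4)<1$.

Let $(\alpha,\beta)$ be the signs of a centered Gaussian vector with covariance $\left(\begin{smallmatrix}I&\Sigma\\\Sigma^\top&I\end{smallmatrix}\right)$. Then $\mathbb E\alpha_a\beta_b=\frac2\pi\arcsin\Sigma_{ab}=\eta_{ab}/2$, and all claims follow. ∎

## B Convergence Theory: Upper Bound

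We prove Proposition 2.1. We may assume that $N$ exceeds both $\rho$ and a large absolute constant. Define $n$ by $2^{n+2}\le N<2^{n+3}$. Since (3) gives $N\le4\rho^2$, we have $n\asymp\ln\rho$. Put

$$\Lambda=\log_2(2\rho)-\frac n2\ge1,\qquad\mu=1+\frac dn\asymp M,\qquad\ell=\Big\lfloor\frac n{\Lambda+\log_2n}\Big\rfloor.$$

It suffices to prove

$$\ell\le C\mu.\tag{5}$$

Indeed, (5) gives $\Lambda\ge cn/M-\log_2n$, and so $N<32\rho^24^{-\Lambda}\le Cn^2\rho^{2-c/M}$. From now on assume $\ell\ge\mu$.

### B.1 Amplitudes

Set $y(x)=y_{\lfloor x\rfloor}$ on $[0,N]$, and extend $y$ by its end values to $\mathbb R$. For every $p$, the function $\|y(\cdot)-y(p)\|$ is nondecreasing on $[p,\infty)$. In particular,

$$\operatorname{diam}y([p,x])\le2\|y(x)-y(p)\|.\tag{6}$$

For integers $m\ge0$ define

$$A_m(x)=\max_{j\ge m}2^{(m-3j)/4}\|y(x)-y(x-2^j)\|,$$

where $j$ ranges over integers. These amplitudes have the following properties.

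- **(A1)** $A_m\le2^{(m-m')/4}A_{m'}$ for $m'\le m$.
- **(A2)** $1\le A_m(x)\le2\rho\,2^{-m/2}$ for $2^m\le x\le N$.
- **(A3)** $A_m(x')\le CA_m(x)$ for $0\le x-x'\le2^m$.
- **(A4)** $\operatorname{diam}y([x-2^{m+1},x])\le C2^{m/2}A_m(x)$.
- **(A5)** $A_m(x)\le2^{-1/4}A_{m+1}(x)+r^{-1/2}\|\nabla_r^2y(x)\|$, where $r=2^m$ and $\nabla_r^2y(x)=y(x)-2y(x-r)+y(x-2r)$.

(A1) is immediate, and (A2) follows from (3) and $\|y\|\le\rho$. Properties (A3) and (A4) follow from (6), using $[x'-2^j,x']\subset[x-2^{j+1},x]$ for $j\ge m$. For (A5), combine

$$A_m(x)=\max\{r^{-1/2}\|y(x)-y(x-r)\|,\ 2^{-1/4}A_{m+1}(x)\}$$

with $2(y(x)-y(x-r))=y(x)-y(x-2r)+\nabla_r^2y(x)$.

Let $n_1=n-\lceil\log_2n\rceil$ and $\mathcal M=\{\ell,\dots,n_1\}$, so that $n/2\le|\mathcal M|\le n$. Draw $\tau$ uniformly from $[2\cdot2^n,3\cdot2^n]$. For $m\in\mathcal M$ put

$$T_m=\frac{A_m(\tau+2^m)^2}{A_m(\tau)},\qquad I_m=\tau-2^m\big[\tfrac{11}{16},\tfrac{13}{16}\big].$$

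By (A3), $T_m\ge cA_m(\tau)$.

### B.2 Smoothed second differences

Let

$$\nu=\tfrac34\operatorname{Unif}[-1,1]+\tfrac1{12}(\delta_{-1}+\delta_0+\delta_1),\qquad\zeta=\sum_{j\ge1}2^{-j}\xi_j,$$

where the $\xi_j$ are independent with law $\nu$. Since $|\hat\nu(\omega)|\le1/3$ for $|\omega|\ge9$, the characteristic function of $\zeta$ is $O(|\omega|^{-\log_23})$ and hence integrable. Thus $\zeta$ has a bounded continuous density $\varphi$, supported in $[-1,1]$.

The function $\bar y_r(x)=\mathbb E\,y(x+r\zeta)$ is therefore $C^1$, and

$$\bar y_{2r}(x)=\int\bar y_r(x+r\xi)\,\nu(d\xi).\tag{7}$$

The same statements hold for $\bar q_r(x)=\mathbb E\|y(x+r\zeta)\|^2$.

Let $\psi$ be either of the signed measures

$$\psi_1=\delta_0-\nu,\qquad\psi_2=\delta_{-1}-2\delta_0+\delta_1.$$

Both annihilate affine functions. Let $\Psi$ be the signed measure on $[-1,1]$ with density $\xi\mapsto\psi((\xi,1])$. Then $\int F'\,d\Psi=\int F\,d\psi$ for $F\in C^1$, so $\Psi$ has total mass zero. Moreover, $|\psi|+|\Psi|\le30\nu$.

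For $m\in\mathcal M$ and any integer $h\ge5$, put $r=2^{m-h}$ and

$$v_{m,h}(x)=\frac1{\sqrt r\,T_m}\int\bar y_r(x+r\xi)\,\psi(d\xi).$$

Choose $m$ uniformly from $\mathcal M$, independently of $\tau$, and then $x$ uniformly from $I_m$. Define

$$p_h(s)=\mathbb P(\|v_{m,h}(x)\|\ge s),\qquad\varepsilon_h=\mathbb E\|v_{m,h}(x)\|^{1/2}.$$

By (A4),

$$\|v_{m,h}(x)\|\le C2^{h/2}\qquad(x\in I_m).\tag{8}$$

### B.3 Bends occur at few scales

**Lemma B.1.** *Let $k\ge1$ be a power of two and $h_0=\log_2(16k)$. For all $s>0$ and $H\ge1$,*

$$\sum_{h_0<h\le H}p_h(s)\le C\Big(\frac{\mu H}k+\frac k{s^2}\Big).$$

*Proof.* **Particles.** Draw $U$ uniformly from $[0,1]$, independently of $\tau$. At each level $m\in\mathcal M$, place $k$ particles at

$$\tau-2^m\Big(\frac58+\frac{i+U}{4k}\Big),\qquad i=0,\dots,k-1.$$

Number all particles from left to right. Denote the level of particle $a$ by $m_a$ and its initial position by $X_a^{h_0}$. The intervals of radius $2^{m_a-h_0}$ around these positions are disjoint and lie in $\tau-2^{m_a}(\frac12,1)$.

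At stage $h$, write $r_a=2^{m_a-h}$. For $h>h_0$ we will move the particles by $X_a^h=X_a^{h-1}+r_a\xi_a$, with $|\xi_a|\le1$. The intervals $[X_a^h-r_a,X_a^h+r_a]$ then decrease with $h$, so they remain disjoint and ordered.

**A nonnegative potential.** For $a<b$, let

$$\begin{aligned}G_{ab}^h&=\frac{\partial}{\partial x}\,\mathbb E_{\zeta,\zeta'}\big\|y(x+r_b\zeta')-y(X_a^h+r_a\zeta)\big\|^2\Big|_{x=X_b^h}\\&=\bar q_{r_b}'(X_b^h)-2\big\langle\bar y_{r_a}(X_a^h),\bar y_{r_b}'(X_b^h)\big\rangle,\end{aligned}$$

where $\zeta'$ is an independent copy of $\zeta$. Monotonicity of distances gives $G_{ab}^h\ge0$. Therefore

$$\Phi^h=\sum_{a<b}\frac{2^{(m_b-m_a)/2}}{T_{m_a}T_{m_b}}\,G_{ab}^h\ \ge0.$$

**Its initial value.** We claim that

$$\mathbb E\Phi^{h_0}\le Cnk^2.\tag{9}$$

Fix a particle $a$ of level $m$, and set $p=X_a^{h_0}+2^{m-h_0}\zeta$. Let $g_p(x)=\|y(x)-y(p)\|^2$ on $[p,p+2^m]$, extended by its end values. This function is nondecreasing. Since $\tau-2^m\le p\le\tau$, (A4) gives

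$$\sup g_p\le C2^mA_m(\tau+2^m)^2=C2^mT_mA_m(\tau).$$

Put $\hat g_p=g_p/\sup g_p$, or $\hat g_p=0$ if $g_p=0$. It depends only on $p$ and $m$.

For $b>a$ of level $m'\le m$, we have

$$G_{ab}^{h_0}=\mathbb E_\zeta\int r_b^{-1}\varphi\big((z-X_b^{h_0})/r_b\big)\,dg_p(z).$$

These kernels are bounded by $Ck2^{-m'}$ and have disjoint supports inside $(\tau-2^{m'},\tau)$. Also $A_m(\tau)/T_{m'}\le C2^{(m-m')/4}$ by (A1). The pairs $(a,b)$ with $b$ of level $m'$ thus contribute to $\Phi^{h_0}$ at most

$$Ck\,2^{3(m-m')/4}\;\mathbb E_\zeta\big[\hat g_p(\tau)-\hat g_p(\tau-2^{m'})\big].$$

If $a$ is uniform among the $k$ particles of level $m$, then $(p,\tau)$ has density at most $4\cdot2^{-m-n}$, and $p\in[0,2^{n+2}]$. For each $p$,

$$\int_{\mathbb R}\big(\hat g_p(x)-\hat g_p(x-2^{m'})\big)\,dx\le2^{m'}.$$

The expected contribution of the pair of levels $(m,m')$ is therefore at most $Ck^22^{-(m-m')/4}$. Summing proves (9).

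**The moves.** At stage $h>h_0$, condition on $\tau$, $U$ and all earlier moves. Draw signs from Lemma A.2, applied to $v_a=v_{m_a,h}(X_a^{h-1})$. Given the signs, draw the $\xi_a$ independently from the probability measures

$$\nu+\gamma(\alpha_a\psi+\beta_a\Psi),\qquad\gamma=1/30.$$

After averaging over the signs, each $\xi_a$ has law $\nu$. For $a<b$, the pair $(\xi_a,\xi_b)$ has law

$$\nu\otimes\nu+\gamma^2\,\mathbb E[\alpha_a\beta_b]\;\psi\otimes\Psi.$$

By (7) and the identity $\int F'\,d\Psi=\int F\,d\psi$, the conditional expectation of $G_{ab}^h$ is

$$G_{ab}^{h-1}-2\gamma^2\sqrt{r_a/r_b}\;T_{m_a}T_{m_b}\,\mathbb E[\alpha_a\beta_b]\langle v_a,v_b\rangle.$$

Writing $P_h=\#\{a:\|v_a\|\ge s\}$, Lemma A.2 now gives

$$\mathbb E\Phi^h\le\mathbb E\Phi^{h-1}-\gamma^2s^2(\mathbb EP_h-2d).$$

Together with (9) and $\Phi^h\ge0$, this yields

$$\sum_{h_0<h\le H}\mathbb EP_h\le2dH+Cnk^2/s^2.\tag{10}$$

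**The marginals.** Each $\xi_a$ has conditional law $\nu$ given the past. A particle's accumulated displacement is therefore independent of $(\tau,U)$, has the same law for all particles of its level $m$, and has size at most $2^m/16$.

Given $\tau$, the laws of the $k$ positions at level $m$ consequently sum to a measure with density $4k2^{-m}$ on $I_m$. Since $|I_m|=2^m/8$, we obtain $\mathbb EP_h\ge\frac k2|\mathcal M|\,p_h(s)$. Substituting into (10) proves the lemma. ∎

**Lemma B.2.** *For every integer $H\ge\mu$, $\ \sum_{5\le h\le H}\varepsilon_h\le C\mu^{1/4}H^{3/4}$.*

*Proof.* Fix a large absolute constant $C_0$. By (8), the indices with $2^{h/2}\le C_0H$ contribute at most $C\sqrt H$. Let $\sum'$ denote summation over the remaining indices.

For $s\ge\sqrt{\mu/H}$, choose a power of two $k\in[s\sqrt{\mu H},2s\sqrt{\mu H})$. Note that $k\ge\mu\ge1$. If a remaining index has $p_h(s)>0$, then (8) gives $16k\le C2^{h/2}H<2^h$, so $h>h_0$. Lemma B.1 and the trivial bound $p_h\le1$ give, for all $s>0$,

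$$\sum\nolimits'p_h(s)\le\min\{H,\ C\sqrt{\mu H}/s\}.$$

Integrate against $ds/(2\sqrt s)$. ∎

### B.4 Completion of the proof

Let $\sigma_m=\tau-2^mV$, where $V$ is uniform on $[\frac{11}{16},\frac{12}{16}]$ and independent of $\tau$. For $m\in\mathcal M$ and $0\le h\le\ell$, put

$$R_{m,h}=A_{m-h}(\sigma_m)/T_m.$$

By (A3)–(A5), $R_{m,h}\le C$ for $h\le4$.

At noninteger $x$ we have $y(x)-\bar y_r(x)=\sum_{j\ge1}(\bar y_{2^{-j}r}-\bar y_{2^{1-j}r})(x)$. By (7), each summand is an integral against $\psi_1$. Write $v^{(1)},v^{(2)}$ for the coefficients built from $\psi_1,\psi_2$. For $h\ge5$ and $r=2^{m-h}$, (A5) gives, almost surely,

$$R_{m,h}\le2^{-1/4}R_{m,h-1}+\|v^{(2)}_{m,h}(\sigma_m-r)\|+2\sum_{i=0}^2\sum_{j\ge1}2^{-j/2}\|v^{(1)}_{m,h+j}(\sigma_m-ir)\|.$$

Given $\tau$, each $\sigma_m-ir$ lies in $I_m$ and has at most twice the uniform density there. Take square roots using subadditivity, take expectations, and sum. Absorbing the terms $2^{-1/8}\sqrt{R_{m,h-1}}$ and applying Lemma B.2 with $H=\ell+j$, we get

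$$\frac1{|\mathcal M|\ell}\sum_{m\in\mathcal M}\sum_{h=1}^\ell\mathbb E\sqrt{R_{m,h}}\le\frac C\ell\sum_{j\ge0}2^{-j/4}\mu^{1/4}(\ell+j)^{3/4}\le C\Big(\frac\mu\ell\Big)^{1/4}.\tag{11}$$

It remains to bound the left side from below. Put $L_j=\mathbb E\log_2A_j(\tau)$. For $0\le j\le n$ and $x\in[2^n,2^{n+2}]$, (A2) gives

$$0\le\log_2A_j(x)\le\Lambda+(n-j)/2\le2n.$$

An independent shift of $\tau$ by at most $2^{n_1}$ changes its law by at most $1/n$ in total variation. It therefore changes the expectation of $\log_2A_j$ by at most 2. Hence

$$\mathbb E\log_2R_{m,h}\ge L_{m-h}-L_m-6.\tag{12}$$

A single term of (11) satisfies $\mathbb E\sqrt{R_{n_1,h}}\le Cn^2$. Jensen's inequality and (12) thus give

$$L_{n_1-h}\le L_{n_1}+C\log_2n\le C(\Lambda+\log_2n)\qquad(0\le h\le\ell).$$

Since all $L_j\ge0$, telescoping yields, for $1\le h\le\ell$,

$$\sum_{m\in\mathcal M}(L_{m-h}-L_m)\ge-\sum_{j=n_1-h+1}^{n_1}L_j\ge-C\ell(\Lambda+\log_2n)\ge-Cn.$$

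By (12), the average of $\mathbb E\log_2R_{m,h}$ over $(m,h)$ is at least $-C$. By Jensen's inequality, the left side of (11) is then at least $c$. This proves (5), and with it Proposition 2.1. ∎

## C Convergence Theory: Lower Bound

### C.1 Proof of Lemma 3.1

Put $N=\lfloor\rho^2/A\rfloor$. We may assume $N\ge2$. In $\mathbb C^q\cong\mathbb R^{2q}\subset\mathbb R^d$, define

$$x_k=\Big(\sqrt{\frac{b_l}{4\sin(\omega_l/2)}}\;e^{\mathrm ik\omega_l}\Big)_{l=1}^q.$$

The identity $\cos j\omega-\cos(j+1)\omega=2\sin(\omega/2)\sin((j+\frac12)\omega)$ gives

$$\|x_{k+j}-x_k\|^2=\sum_{i=0}^{j-1}p(i+\tfrac12).$$

Every step therefore has length $t=\sqrt{p(1/2)}$, and $\|x_0-x_N\|\le\rho t$. For $1\le k<j\le N$,

$$2\langle x_{k-1}-x_k,x_j-x_k\rangle=p(\tfrac12)-p(j-k+\tfrac12)<0.$$

Choose $\epsilon>0$ so small that $F_k(x)=\langle x_{k-1}-x_k,x-x_k\rangle+\epsilon$ satisfies $F_k(x_j)\le0$ for all such $k,j$. Then choose $\gamma>0$ so small that $\gamma^jF_j(x_k)\le\gamma^k\epsilon$ for $1\le k<j<N$. Let

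$$f=\max\{0,\gamma F_1,\dots,\gamma^{N-1}F_{N-1}\}.$$

We have $f(x_N)=0$, and $f(x_k)=\gamma^k\epsilon>0$ for $1\le k<N$. On the ball of radius $t$ around $x_{k-1}$, $F_k\ge\epsilon$, with equality only at $x_k$. So BPM visits $x_1,\dots,x_{N-1}$, none of which is optimal. ∎

### C.2 Proof of the lower bound in Theorem 4.1

If $d\ge\rho^2$, apply Theorem 5.1 with $K=\lceil\rho^2\rceil-1$. If $M$ is below any fixed constant, the claim is trivial for large $C$. Two cases remain, separated by a large absolute constant $C_1$.

**Case 1: $4C_1^2\ln^3\rho\le d<\rho^2$.** Put $\epsilon=C_1\sqrt{\ln^3\rho/d}\in[1/\rho,1/2]$. The Dirichlet kernel identity gives

$$\int_0^\pi\sin\big((i+\tfrac12)\omega\big)\,\frac{1+2\epsilon\cos\omega}{\pi\sin(\omega/2)}\,d\omega=\begin{cases}1,&i=0,\\1+2\epsilon,&i\ge1.\end{cases}$$

Restrict this measure to $[\epsilon/(10\rho^2),\pi]$. For $i\le\rho^2$, the integral changes by at most $\epsilon/5$. The restricted measure has mass at most $C\ln\rho$.

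Apply Lemma A.1 at the points $i+\frac12$ with $q=\lfloor d/2\rfloor$. For large $C_1$, the additional error is at most $\epsilon/4$ for $i\le\rho^2$. Lemma 3.1 then applies with

$$A=\frac{1+5\epsilon/2}{1-\epsilon/2}\le e^{4\epsilon}\le\rho^{C/\sqrt M}.$$

**Case 2: $d<4C_1^2\ln^3\rho$ and $M$ is large.** Put $\ell=c_1\sqrt M$ and $L=e^\ell$. Choose $c_1$ small enough that $\ell\le\ln\rho$. As $M$ is large, we may assume $\ell\ge6$.

The measure $d\omega/\omega$ on $[L^{-2},1]$ has mass $2\ell$ and sine transform $\operatorname{Si}(s)-\operatorname{Si}(s/L^2)$. Recall that $0\le\operatorname{Si}(s)\le\min\{s,2\}$ for $s\ge0$, and $\operatorname{Si}(s)\ge0.9$ for $s\ge1$.

Apply Lemma A.1 at $s_j=j/L$ with $q=\lceil C\ell^3\rceil$, obtaining a sine sum $p_0$. The error is $4\ell$-Lipschitz. For each integer $r\ge1$, its size on $[0,L^r]$ is therefore at most

$$2\ell\sqrt{18r\ell/q}+4\ell/L\le r/4.$$

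Consequently,

$$p_0\ge\tfrac12\ \text{ on }[1,L],\qquad|p_0|\le3r\ \text{ on }[0,L^r].$$

All frequencies are at most 1, so $p_0$ is strictly increasing and concave on $[0,1]$. On that interval, $s/2\le p_0(s)\le2s\,p_0(1)\le6s$.

Let $J=\lceil2\ln\rho/\ell\rceil\le3\ln\rho/\ell$, so that $L^J\ge\rho^2$. Define

$$p_1(s)=\sum_{j=0}^{J-1}30^j\,p_0(s/L^j).$$

For $s\in[L^j,L^{j+1}]$ with $0\le j<J$, the terms with index above $j$ are nonnegative. Hence

$$p_1(s)\ge30^j\Big(\frac12-\sum_{i\ge1}3(i+1)30^{-i}\Big)\ge\frac14.$$

On $[0,L^J]$ we have $p_1\le\sum_j3(J-j)30^j\le30^J$. On $[0,1]$, $p_1$ is strictly increasing and $s/2\le p_1(s)\le12s$.

Thus $p(s)=p_1(s/50)$ has $1/200\le p(\frac12)<1/4$, and it satisfies the hypothesis of Lemma 3.1 with

$$A=200\cdot30^J\le\rho^{C/\sqrt M}.$$

The dimension required is $2qJ\le Cc_1^2M\ln\rho$, where this $C$ does not depend on $c_1$. For small $c_1$ it is at most $d$. ∎

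## D Convergence Theory: Objective Gap

### D.1 Proof of Theorem 5.1

**Upper bound.** Assume $\Delta_K>0$, and place the minimizer nearest to $x_0$ at the origin. From (1), the subgradient inequality and monotonicity of $\partial f$ give

$$\Delta_{k-1}\ge\Delta_k+t_ka_k,\qquad\Delta_k\le a_k\langle u_k,x_k\rangle,\qquad a_{k+1}\le a_k.$$

Define $H_K=\Delta_K$, $H_{k-1}=H_k+t_ka_k$ and $s_k=H_k/a_k$. Then $H_k\le\Delta_k$, so $0<s_k\le\langle u_k,x_k\rangle$. It follows that

$$\|x_{k-1}\|^2\ge\|x_k\|^2+t_k^2+2t_ks_k,\qquad\|x_K\|\ge s_K.$$

Summing gives the quadratic constraint in (4). The ordering constraints hold because $s_{k+1}+t_{k+1}=H_k/a_{k+1}\ge s_k$. Finally,

$$\frac{\Delta_K}{\Delta_0}\le\frac{H_K}{H_0}=\prod_k\frac{s_k}{s_k+t_k}\le W.$$

**Attainment.** Let $s$ maximize (4). Define

$$H_0=1,\qquad a_k=\frac{H_{k-1}}{s_k+t_k},\qquad H_k=a_ks_k,\qquad a_{K+1}=0.\tag{13}$$

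The ordering constraints make $a_k$ nonincreasing. With orthonormal vectors $e_1,\dots,e_K$, put

$$g_k=\sum_{j=k}^K\sqrt{a_j^2-a_{j+1}^2}\;e_j,\qquad u_k=\frac{g_k}{a_k},\qquad x_k=s_Ku_K+\sum_{i>k}t_iu_i,$$

and let $f(x)=\max\{0,\langle g_1,x\rangle,\dots,\langle g_K,x\rangle\}$.

Since $\langle g_j,g_i\rangle=\min\{a_i,a_j\}^2$, each $u_i$ is a unit vector and $\langle g_j,u_i\rangle\le a_i$, with equality for $j\le i$. Hence $\langle g_j,x_k\rangle\le H_k$, with equality for $j\le k+1$. In particular, $f(x_k)=H_k$.

On the ball of radius $t_k$ around $x_{k-1}$, we have $\langle g_k,\cdot\rangle\ge H_k$, with equality only at $x_k$. So the $x_k$ are the iterates of BPM. The origin is a minimizer, and $\langle u_k,x_k\rangle=s_k$ gives

$$\|x_0\|^2=s_K^2+\sum_k(t_k^2+2t_ks_k)\le D^2.$$

The ratio of gaps is $H_K=W$. ∎

### D.2 Proof of Corollary 5.2

Assume $W>0$ and use (13). Define $w(v)=1/a_k$ on $(H_k,H_{k-1}]$ and $w(v)=1/a_K$ on $(0,W]$. Then $w$ is nonincreasing, and

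$$\int_W^1w(v)\,dv=\lambda D,\qquad2\int_0^1v\,w(v)^2\,dv\le D^2.$$

If $0\le\chi\le1$ and $\int_0^1\chi=1-W$, monotonicity gives $\int_W^1w\le\int_0^1\chi w$. By Cauchy–Schwarz,

$$2\lambda^2\le\int_0^1\frac{\chi(v)^2}v\,dv.$$

For $W\ge1/2$, the choice $\chi(v)=2(1-W)v$ gives $\lambda\le1-W$. For $W\le1/2$, the choice $\chi(v)=\min\{1,v/(2W)\}$ gives $2\lambda^2\le\frac12-\ln(2W)$. Inverting these inequalities proves the bound.

For $\lambda\le1/2$, equality holds with $K=1$. For $\lambda>1/2$, put $\kappa=D/(2\lambda)$. Take $K-1$ equal radii with sum $\kappa(2\lambda^2-\frac12)$, followed by $t_K=\kappa/2$. For fixed $\epsilon\in(0,1)$ and large $K$, the choice

$$s_k=(1-\epsilon)\kappa\quad(k<K),\qquad s_K=(1-\epsilon)\kappa/2$$

is feasible in (4). As $K\to\infty$ and then $\epsilon\to0$, its value tends to $\frac12e^{1/2-2\lambda^2}$. Sharpness follows from Theorem 5.1. ∎
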